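# A CONTRACTION MAPPING FOR OPTIMAL WORKLOAD ALLOCATION IN CLOSED MULTI-SERVER QUEUEING NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the division of a fixed workload among the stations of a single-class, product form, closed queueing network whose population $N$ exceeds the number of servers at every station. The allocation that maximizes throughput is known to solve a fixed point equation, but successive substitution in that equation has been observed to end at an extreme point instead. We ask whether the equation can be rearranged so that substitution finds the optimum, and show that it can. An explicit multiplicative update is a contraction in Hilbert's projective metric with ratio at most $1-r/(N-1)$, where $r\ge1$ is roughly the square root of the smallest number of servers at a station. The ratio does not depend on the number of stations, and it is unaffected by bounds on the workloads. Without such bounds, we also obtain a computable two-sided estimate of the distance from any positive allocation to the optimum. These results rest on a likelihood ratio ordering for the position of the last customer added to the network. The ordering holds for multi-server stations but fails for general concave service rates. Finally, we prove that the original substitution converges to an extreme point from almost every start.

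## 1. INTRODUCTION

In a closed queueing network (CQN) model of a manufacturing or computer system, the throughput depends on how the work is divided among the stations. When the stations have different numbers of servers, equal work per server is generally not the best division (Stecke and Solberg [1985]). Dallery and Stecke [1990] study the joint choice of servers and workloads, and Calabrese [1992] treats open networks, where the problem is separable.

Lee, Srinivasan and Yano [1988] characterize the optimum of the closed problem as follows. Add the $N$th customer to the network and record the increase in the mean queue length at each station. At the optimum, these increases equal the stations' shares of the workload. The optimum is therefore a fixed point of a map $g$ of the simplex, which they compute with the Eaves-Saigal algorithm. They also report trying the simplest method, $W\leftarrow g(W)$. In every trial it went to an allocation that gives all the work to one station. Since $g$ has fixed points on the boundary, a small residual $W-g(W)$ does not show that $W$ is near the optimum either.

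In this paper, we ask whether this equation has another form in which substitution converges and the residual measures the error. We assume a single customer class and a population $N$ larger than every number of servers. Let $h_i(W)$ be the increase in the mean number *waiting* at station $i$ due to the $N$th customer, divided by the workload $W_i$. We show that the update

$$W_i\ \leftarrow\ W_i\,h_i(W)^{-1/(N-1)},$$

followed by normalization, is a global contraction whose fixed point is the optimum. It needs no line search, and each step requires one solution of the network. We also show that if the $h_i$ agree to within one percent, then every workload is within one percent of its optimal value, whatever the size of the network.

The main step is a monotonicity property. When one station is given more work, the last customer stands nearer the front of the queue at every other station, in the likelihood ratio order. Earlier monotonicity results (Suri [1985], Shanthikumar and Yao [1986, 1988]) concern the queue lengths and the throughput themselves, and total positivity of order two is the usual tool. Our property concerns differences between two populations, and it requires total positivity of order three. We show that multi-server stations have this positivity and that concavity of the service rates does not imply it.

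The closest earlier results are for single-server networks, whose normalizing constants are complete symmetric polynomials. In that case our monotonicity property is an instance of the monotonicity of ratios of Schur polynomials (Khare and Tao [2021], Proposition 8.1). Also in that case, the cycle time is convex in the workloads (Price [1974]), a result which Sra [2026] extends to roots of ratios of normalizing constants. We are not aware of an earlier global convergence rate or error bound for the multi-server problem. The uniqueness and pseudo-concavity conjectured by Lee, Srinivasan and Yano follow along the way, but those properties alone give neither.

Several of our tools are classical. Contraction in Hilbert's metric goes back to Birkhoff [1957]. The damped multiplicative update resembles the iterative scaling of Darroch and Ratcliff [1972]. The monotonicity plays the part that gross substitutability plays in price adjustment (Arrow, Block and Hurwicz [1959]).

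Section 2 defines the model. Section 3.1 proves the monotonicity property, Section 3.2 derives the error bound, and Section 3.3 gives the algorithm. Section 4 explains the behavior of ordinary substitution. Section 5 admits bounds on the workloads, and Section 6 concludes. The proofs of four results that the main argument does not use are in the Appendix.

## 2. THE MATHEMATICAL FORMULATION

The CQN has $M\ge2$ stations. Station $i$ has $S_i$ servers and workload $W_i$, and $W=(W_1,\dots,W_M)$ is positive unless we say otherwise. Let $\mu_i(n)=\min(n,S_i)$ for $n\ge0$ and $\mu_i(n)=0$ for $n<0$. Define

$$f_i(n)=\frac{W_i^n}{\mu_i(1)\cdots\mu_i(n)}\quad(n\ge0),\qquad f_i(n)=0\quad(n<0).$$

The normalizing constant is the convolution $G=f_1*\cdots*f_M$. With $n$ customers, the state $(n_1,\dots,n_M)$ has probability $\prod_i f_i(n_i)/G(n)$ (Gordon and Newell [1967]). We write $P_n$ and $E_n$ for this distribution and its expectation.

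The throughput is $TH(n)=G(n-1)/G(n)$. The mean queue length is $Q_i(n)=E_n n_i$, and the mean number waiting is

$$Y_i(n)=E_n(n_i-S_i)^+=Q_i(n)-W_i\,TH(n).$$

### 2.1. Problem Formulation

We take the total workload as the unit of time and let $\Gamma=\{W\ge0:\sum_iW_i=1\}$.

**P1:** Maximize $TH(N)$ subject to $W\in\Gamma$.

If $N\le\max_iS_i$, it is optimal to give all the work to a largest station (Lee, Srinivasan and Yano [1988], Lemma 5). **Except in Section 3.1, we assume that $N>\max_iS_i$.** Define

$$g_i=Q_i(N)-Q_i(N-1),\qquad h_i=\frac{Y_i(N)-Y_i(N-1)}{W_i},\qquad \delta=TH(N)-TH(N-1).$$

We call $h_i$ the *marginal waiting ratio* of station $i$. We have $\sum_ig_i=1$. Since $W_i\,\partial\log G(n)/\partial W_i=Q_i(n)$, we also have

$$g_i=W_i(\delta+h_i),\qquad \frac{\partial\,TH(N)}{\partial W_i}=-TH(N)\,(\delta+h_i).\tag{1}$$

Thus a positive $W\in\Gamma$ satisfies $g(W)=W$ if and only if $h_1=\dots=h_M$.

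Distances between positive vectors are measured by Hilbert's projective metric,

$$d(W,V)=\max_i\log\frac{W_i}{V_i}-\min_i\log\frac{W_i}{V_i}.$$

It is unchanged when either vector is multiplied by a constant. If $W,V\in\Gamma$, then $|\log(W_i/V_i)|\le d(W,V)$ for every $i$.

Finally, let $S_{\min}=\min_iS_i$, and let

$$r=\text{the largest integer with } r(r-1)\le S_{\min}.$$

Then $1\le r\le S_{\min}\le N-1$ and $r>\sqrt{S_{\min}}-\tfrac12$.

## 3. THE SOLUTION PROCEDURE

### 3.1. Monotonicity of the Last Customer's Position

For $k,n\ge1$, let

$$\nu_i(k,n)=P_n(n_i\ge k)-P_{n-1}(n_i\ge k).$$

If service is exponential and one of the $n$ customers has the lowest preemptive priority, this is the probability that this customer is in position $k$ at station $i$. The proofs do not use this interpretation.

**Definition 1.** A sequence $a$, vanishing on the negative integers, is $PF_3$ if every minor of order at most three of the matrix $[a(n-k)]$ is nonnegative (Karlin [1968]).

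By the Cauchy-Binet formula, a convolution of $PF_3$ sequences is $PF_3$.

For a station with $S$ servers, let $\phi_p(n)=\mu(n)\mu(n-1)\cdots\mu(n-p+1)$ and $\Delta\phi_p(n)=\phi_p(n)-\phi_p(n-1)$. Then $\Delta\phi_p(n)=0$ for $n<p$. For $n\ge p$,

$$\Delta\phi_p(n)=\mu(n-1)\cdots\mu(n-p+1)\,(p-t)^+,\qquad t=(n-S)^+,\tag{2}$$

because $\mu(n)-\mu(n-p)=(p-t)^+$.

**Lemma 1.** The sequence $f$ of a multi-server station is $PF_3$.

Proof: The workload only scales rows and columns, so we set it to 1. By translation, take the columns to be $0<p<p+q$. Rows with $n<0$ vanish. Row $n\ge0$, divided by $f(n)$, is $(1,\phi_p(n),\phi_{p+q}(n))$. Since $\phi_p$ is nondecreasing for every $p$, the minors of order two are nonnegative.

Let $v_n=(\Delta\phi_p(n),\Delta\phi_{p+q}(n))\ge0$. For $n<p+q$, its second coordinate is zero. For $n\ge p+q$, equation (2) shows that $v_n$ is a positive multiple of

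$$\big((p-t)^+,\ \phi_q(n-p)\,(p+q-t)^+\big).$$

Both $\phi_q(n-p)$ and $t$ are nondecreasing in $n$, and $(p+q-t)/(p-t)$ increases with $t$ for $t<p$. The vector is vertical for $p\le t<p+q$ and zero afterwards. Hence the slopes of the nonzero $v_n$ are nondecreasing. The determinant of rows $n_1<n_2<n_3$ is

$$\sum_{n_1<x\le n_2<y\le n_3}\det(v_x,v_y)\ \ge 0.\qquad\blacksquare$$

The order three cannot be raised in general. For $S=5$, the matrix with rows $(1,\phi_1(n),\phi_2(n),\phi_3(n))$, $n=3,\dots,6$, has determinant $-10$.

Now split the stations into two nonempty groups with normalizing constants $a$ and $b$. Let $X$ be the number of customers in the first group, and let $\theta(m)=b(m-1)/b(m)$. By Lemma 1, $\theta$ is nondecreasing, and $\theta(0)=0<\theta(1)$. Expanding $P_n(X\ge k)P_{n-1}(X<k)-P_{n-1}(X\ge k)P_n(X<k)$ gives

$$P_n(X\ge k)-P_{n-1}(X\ge k)=\sum_{0\le y<k\le x\le n}\frac{a(x)a(y)\,b(n-x)b(n-y)\,[\theta(n-y)-\theta(n-x)]}{G(n)G(n-1)}.\tag{3}$$

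All terms are nonnegative, and the term with $x=n$, $y=0$ is positive. In particular, $\nu_i(k,n)>0$ for $k\le n$, while $\nu_i(k,n)=0$ for $k>n$.

**Lemma 2.** In a network of one or more stations, if $k<l$ and $n<n'$, then

$$\nu_i(k,n)\,\nu_i(l,n')\ \ge\ \nu_i(l,n)\,\nu_i(k,n').$$

Proof: With one station, $\nu_i(k,n)=1\{k=n\}$ and the right side is zero. Otherwise, let $H$ be the normalizing constant of the stations other than $i$. By Lemma 1, the matrix

$$P_n(n_i=x)=f_i(x)H(n-x)/G(n),$$

indexed by $(n,x)$, has nonnegative minors of order three. By multilinearity, this remains true when its columns are summed over the three blocks $x<k$, $k\le x<l$ and $x\ge l$.

Column operations turn row $n$ into $(1,P_n(n_i\ge k),P_n(n_i\ge l))$. The determinant of rows $n-1,n,n+1$ is therefore

$$\nu_i(k,n)\nu_i(l,n+1)-\nu_i(l,n)\nu_i(k,n+1)\ge0.$$

So $\nu_i(l,n)/\nu_i(k,n)$ is nondecreasing for $n\ge k$. For $n<k$, both sides of the asserted inequality vanish. ■

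A nonnegative function $\Psi$ on a finite product of chains is called $MTP_2$ if $\Psi(u\vee v)\Psi(u\wedge v)\ge\Psi(u)\Psi(v)$ for all $u,v$. Products of such functions are $MTP_2$, and so is the result of summing over some of the variables (Karlin and Rinott [1980]).

**Lemma 3.** Let $X$ be the number of customers not at station $j$, and let $\omega(m)=P_N(X\ge m)-P_{N-1}(X\ge m)$. For $1\le m<m'\le N$, the ratio $\omega(m')/\omega(m)$ is nonincreasing in $W_j$.

Proof: Apply (3) with $b=f_j$, so that $\theta=\mu_j/W_j$. Put $z=1/W_j$ and $\psi(x)=-\mu_j(N-x)$. Apart from a positive factor that does not depend on $m$, $\omega(m)$ equals the sum over $0\le x,y\le N$ of

$$\Psi(x,y,m,z)=u(x)u(y)\,z^{x+y}\,[\psi(x)-\psi(y)]^+\,1\{y<m\le x\},$$

where $u>0$ does not depend on $z$. Restrict $z$ to any two values.

The factors $u(x)u(y)$ and $z^{x+y}$ are $MTP_2$. So is the last factor, which is the indicator of a sublattice. For the bracket, let $x\ge x'$ and $y\le y'$. The required inequality is trivial unless $\psi(x')>\psi(y')$. In that case, since $\psi$ is nondecreasing, all four differences are positive and

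$$[\psi(x)-\psi(y')][\psi(x')-\psi(y)]-[\psi(x)-\psi(y)][\psi(x')-\psi(y')]=[\psi(x)-\psi(x')][\psi(y')-\psi(y)]\ge0.$$

Hence $\Psi$ is $MTP_2$. Its sum over $x$ and $y$ is then $MTP_2$ in $(m,z)$, which is the assertion. ■

**Theorem 1.** In a multi-server CQN, let $i\ne j$ and $1\le k<l\le N$. Then $\nu_i(l,N)/\nu_i(k,N)$ is nonincreasing in $W_j$.

Proof: Let $\tilde\nu_i$ refer to the network with station $j$ removed. It does not depend on $W_j$. Given $X=m$, the remaining stations have the distribution of that network with $m$ customers. Summation by parts gives $P_n(n_i\ge k)=\sum_{m\ge1}\tilde\nu_i(k,m)P_n(X\ge m)$. Hence

$$\nu_i(k,N)=\sum_{m=1}^N\tilde\nu_i(k,m)\,\omega(m).$$

By Lemma 2, the first factor has nonnegative minors of order two in $(k,m)$. By Lemma 3, the second has nonnegative minors of order two in $(m,1/W_j)$. The Cauchy-Binet formula completes the proof. ■

The use of order three is essential, as the following converse shows. It is proved in the Appendix.

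**Proposition 1.** Consider a load dependent station with rates $0<\mu(1)<\mu(2)<\cdots$. The conclusion of Theorem 1 holds for every $N$, in every network made up of this station and multi-server stations, if and only if the station's sequence $f$ is $PF_3$. In particular, it fails at $N=3$ for the concave rates $\mu(n)=(n+3)/4$, $n\ge1$.

### 3.2. Characteristics of the Marginal Waiting Ratios

From now on, write $\nu_i(k)=\nu_i(k,N)$. Then

$$W_ih_i=\sum_{k>S_i}\nu_i(k)\ \ge\ \nu_i(N)=f_i(N)/G(N)>0.\tag{4}$$

**Lemma 4.** Let $A$ be a nonempty proper set of stations, and let $s>0$. Obtain $W'$ from $W$ by multiplying the workloads in $A$ by $e^s$, and let $c_i=\log\big(h_i(W')/h_i(W)\big)$. For $i\in A$ and $j\notin A$,

$$rs\ \le\ c_i-c_j\ \le\ (N-1)s.\tag{5}$$

Moreover, in passing from $W$ to $W'$, $h_i/\delta$ does not decrease and $h_j/\delta$ does not increase.

Proof: Fix a station $i$, with $S=S_i$, and an integer $1\le m\le N$. Since $\phi_m(x)f_i(x)=W_i^mf_i(x-m)$, we have $E_n\phi_m(n_i)=W_i^mG(n-m)/G(n)$. Therefore

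$$\sum_{k=1}^N\Delta\phi_m(k)\,\nu_i(k)=W_i^m\delta_m,\qquad \delta_m=\frac{G(N-m)}{G(N)}-\frac{G(N-1-m)}{G(N-1)}.$$

The number $\delta_m$ is positive and is the same for all stations, and $\delta_1=\delta$. Put $\alpha_k=1\{k>S\}$ and $\beta_k=\Delta\phi_m(k)$, and define

$$R_{i,m}=\frac{h_i}{W_i^{m-1}\delta_m}=\frac{\sum_k\alpha_k\nu_i(k)}{\sum_k\beta_k\nu_i(k)}.$$

Let $\nu=\nu_i$, and let $\nu'$ be its value after the workload of some other station is raised. Then

$$(\alpha\cdot\nu)(\beta\cdot\nu')-(\alpha\cdot\nu')(\beta\cdot\nu)=\sum_{k<l}(\alpha_l\beta_k-\alpha_k\beta_l)\big(\nu(l)\nu'(k)-\nu(k)\nu'(l)\big).\tag{6}$$

The second factor in each term is nonnegative by Theorem 1. The first is nonnegative whenever $\beta_k$ is nonincreasing on $k>S$. We consider three values of $m$.

(i) For $m=1$, $\beta_k=0$ on $k>S$. So $R_{i,1}$ is nonincreasing in the other workloads.

(ii) For $m=r+1$, equation (2) gives $\beta_{S+t}=0$ for $t>r$. For $1\le t<r$, with $u=r-t$, it gives

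$$\frac{\beta_{S+t+1}}{\beta_{S+t}}=\frac{S}{S-u}\cdot\frac{u}{u+1}\le1,$$

because $u(u+1)\le r(r-1)\le S$. So $R_{i,r+1}$ is also nonincreasing in the other workloads.

(iii) For $m=N$, $\beta_k=0$ for $k<N$, and the first factor in (6) is nonpositive. So $R_{i,N}$ is nondecreasing in the other workloads.

Each $R_{i,m}$ is unchanged when all workloads are multiplied by a constant. For a station in $A$, passing to $W'$ is thus equivalent to lowering the workloads outside $A$. For a station outside $A$, it raises other stations' workloads. Case (i) now gives the last assertion. For $i\in A$ and $j\notin A$, the quotient

$$\frac{R_{i,m}}{R_{j,m}}=\frac{h_i}{h_j}\Big(\frac{W_j}{W_i}\Big)^{m-1}$$

does not decrease when $m=r+1$ and does not increase when $m=N$. This is (5). ■

Any change of workloads is a sequence of changes of this kind. Taking the upper level sets of $\log(W_i/V_i)$, we can write

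$$\log W-\log V=\text{constant}+\sum_ls_l\,1_{A_l},\qquad s_l>0,\qquad\sum_ls_l=d(W,V).\tag{7}$$

Every $A_l$ contains the stations that maximize $W_i/V_i$, and none contains a station that minimizes it. The constant is immaterial, since $h$ is homogeneous.

**Theorem 2.** If $N>\max_iS_i$, then for all positive $W$ and $V$,

$$r\,d(W,V)\ \le\ d\big(h(W),h(V)\big)\ \le\ (N-1)\,d(W,V).$$

Proof: Let $i$ maximize and $j$ minimize $W_k/V_k$. Adding the left inequality of (5) over the steps of (7) gives the lower bound.

For the upper bound, consider one step. If $i$ and $i'$ are both in $A$, or both outside it, comparison with a station on the other side gives $|c_i-c_{i'}|\le(N-1-r)s$. Together with (5), this yields $\max c-\min c\le(N-1)s$. Now add over the steps. ■

To apply Theorem 2, we need the optimum to be interior. This is Theorem 1 of Lee, Srinivasan and Yano [1988]. We give a short argument that also serves in Section 5.

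The polynomial $G(n)Y_i(n)$ is divisible by $W_i^2$, and $G(n)>0$ on $\Gamma$. Hence $h_i$ is smooth on all of $\Gamma$ and vanishes where $W_i=0$. By (4) and continuity, it is positive where $W_i>0$. So (1) shows that

$$\text{moving a little work from a loaded station to an unloaded one raises the throughput.}\tag{8}$$

**Corollary 1.** If $N>\max_iS_i$, Problem P1 has a unique solution $W^*$, which is the only positive fixed point of $g$. For positive $W\in\Gamma$, let $\rho(W)=\log(\max_ih_i/\min_ih_i)$. Then

$$\frac{\rho(W)}{N-1}\ \le\ d(W,W^*)\ \le\ \frac{\rho(W)}{r}.$$

Proof: An optimum $W^*$ exists by compactness and is positive by (8). By (1), its marginal waiting ratios are all equal. Thus $d(h(W),h(W^*))=\rho(W)$, and Theorem 2 gives the inequalities. They show that $\rho$ vanishes only at $W^*$. ■

In particular, every $W_i/W_i^*$ lies between $e^{-\rho/r}$ and $e^{\rho/r}$. The next result, proved in the Appendix, shows that little can be gained in the constants.

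**Proposition 2.** For every $N\ge2$, the upper constant $N-1$ in Theorem 2 is attained by some network. The lower constant $r$ cannot be replaced by any function of $S_{\min}$ of larger order than $\sqrt{S_{\min}}$.

### 3.3. Algorithms for Problem P1

Define

$$F_i(W)=W_i\,h_i(W)^{-1/(N-1)},\qquad \kappa=1-\frac{r}{N-1}.$$

**Algorithm 1.**

1) Choose a positive $W\in\Gamma$ and a tolerance $\varepsilon>0$.

2) Compute $h(W)$. If $\rho(W)\le r\varepsilon$, stop.

3) Replace $W$ by $F(W)/\sum_iF_i(W)$ and go to step 2.

One run of mean value analysis (Reiser and Lavenberg [1980]) supplies everything needed in step 2. By Corollary 1, $d(W,W^*)\le\varepsilon$ at termination.

**Theorem 3.** If $N>\max_iS_i$, then for all positive $W$ and $V$,

$$d\big(F(W),F(V)\big)\le\kappa\,d(W,V).$$

Hence the iterates of Algorithm 1 satisfy $d(W^t,W^*)\le\kappa^td(W^0,W^*)$. From the balanced allocation $W_i^0=S_i/K$, where $K=\sum_iS_i$, we have $d(W^t,W^*)\le\varepsilon$ as soon as

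$$t\ \ge\ \frac{N-1}{r}\,\log\frac{(N+1)\log K}{r\varepsilon}.$$

Proof: In one step of (7), $\log F_i$ changes by $z_i=s\,1_A(i)-c_i/(N-1)$. By (5),

$$0\le z_i-z_j\le\kappa s\qquad\text{for } i\in A,\ j\notin A.$$

It follows that $\max z-\min z\le\kappa s$. Adding over the steps proves the contraction. Since $F(W^*)$ is a multiple of $W^*$, the bound on the iterates follows.

At the balanced allocation, $W_ih_i\le g_i\le1$, so $h_i\le K$. Also $f_i(N)\ge K^{-N}$ and $G(N)\le(\sum_iW_i)^N=1$, so (4) gives $h_i\ge K^{-N}$. By Corollary 1, $d(W^0,W^*)\le(N+1)(\log K)/r$. The last claim follows from $\kappa^t\le e^{-tr/(N-1)}$. ■

The number of stations enters this count only through $\log\log K$.

Theorem 2 also gives quadratic convergence, without a line search, from a point that can be specified in advance. Regard $x=\log W$ and $\Phi(x)=\log h(W)$ as vectors modulo constants, so that the optimum solves $\Phi(x)=0$.

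**Corollary 2.** Let $N>\max_iS_i$. Starting from the balanced allocation, make $\lceil\frac{N-1}{r}\log(N^3\log K)\rceil$ updates of Algorithm 1, followed by $t$ full Newton steps for $\Phi(x)=0$. All steps are well defined, and the result satisfies $d(W,W^*)\le2\cdot2^{-2^t}$.

Proof: See the Appendix. ■

As an illustration, take $(S_1,S_2)=(1,2)$ and $N=3$, so that $r=1$ and $\kappa=1/2$. With $y=W_1/W_2$,

$$\frac{h_1}{h_2}=\frac{y\,(4y^3+8y^2+6y+1)}{y^2+y+\frac12},$$

and the optimum is $y^*\approx0.2607$. Table 1 shows the first iterates. Each error lies between $\rho/2$ and $\rho$, as Corollary 1 requires.

Table 1. Algorithm 1 from the Balanced Allocation

| $t$ | $y$ | $\rho(W^t)$ | $d(W^t,W^*)$ |
|---|---|---|---|
| 0 | 0.500 | 0.956 | 0.651 |
| 1 | 0.310 | 0.249 | 0.174 |
| 2 | 0.274 | 0.070 | 0.049 |
| 3 | 0.264 | 0.020 | 0.014 |

## 4. THE BEHAVIOR OF ORDINARY SUBSTITUTION

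By (1), the iteration $W\leftarrow g(W)$ multiplies each workload by $\delta+h_i$. It therefore gives more work to the stations at which the last customer already waits longest per unit of service. The following theorem, proved in the Appendix, accounts for the observations of Lee, Srinivasan and Yano.

**Theorem 4.** Let $N>\max_iS_i$.

(a) For distinct positive $W,V\in\Gamma$, $d(g(W),g(V))>d(W,V)$.

(b) From any positive start other than $W^*$, the iteration $W\leftarrow g(W)$ lowers the throughput at every step and converges to a fixed point on the boundary of $\Gamma$.

(c) For Lebesgue almost every start in $\Gamma$, the limit is an extreme point and the convergence is at least quadratic.

## 5. EXTENSION TO BOUNDED WORKLOADS

Let Problem P2 be Problem P1 with the added constraints $L_i\le W_i\le U_i$. We assume that $0\le L_i\le U_i$, that $U_i>0$, and that $\sum_iL_i<1<\sum_iU_i$. If the last condition fails, there is at most one feasible point.

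For a positive vector $Z$, let

$$\Pi_i(Z)=\min\{U_i,\ \max\{L_i,\ \tau Z_i\}\},$$

where $\tau>0$ is chosen so that the coordinates sum to 1. Such a $\tau$ exists by continuity. The vector $\Pi(Z)$ is positive, and it does not depend on the choice of $\tau$, because each coordinate is nondecreasing in $\tau$.

**Algorithm 2.** Starting from a positive feasible $W$, repeat $W\leftarrow\Pi(F(W))$.

**Theorem 5.** If $N>\max_iS_i$, Problem P2 has a unique solution $W^*$, and it is positive. The iterates of Algorithm 2 satisfy

$$d(W^t,W^*)\le\kappa^t\,d(W^0,W^*),\qquad d(W^t,W^*)\le\frac{N-1}{r}\,d(W^t,W^{t+1}).$$

Proof: We first show that $\Pi$ does not increase distances. Let $Z$ and $Z'$ have multipliers $\tau$ and $\tau'$. The numbers $\log(\tau Z_i/\tau'Z_i')$ span an interval $I$ of length $d(Z,Z')$. Each $\log(\Pi_i(Z)/\Pi_i(Z'))$ lies between 0 and the corresponding number. If $0\in I$, all of these lie in $I$. If $0\notin I$, one of $\Pi(Z)$ and $\Pi(Z')$ dominates the other, and they are equal because their sums are equal. By Theorem 3, $\Pi\circ F$ is therefore a contraction with ratio at most $\kappa$.

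Let $W^*$ be any optimum. Since $\sum_iL_i<1$, some station has $W_j^*>L_j$. If $W_i^*=0$, work could be moved from $j$ to $i$, and (8) would contradict optimality. So $W^*$ is positive.

Let $\lambda=\max\{h_j(W^*):W_j^*>L_j\}$. If $h_i>\lambda$, then $W_i^*=L_i$ by definition. If $h_i<\lambda$, then $W_i^*=U_i$, since otherwise (1) would give an improving transfer of work to $i$. Taking $\tau=\lambda^{1/(N-1)}$, we obtain $\Pi(F(W^*))=W^*$.

Uniqueness and the first inequality follow from the contraction. The second follows from

$$d(W^t,W^*)\le d(W^t,W^{t+1})+\kappa\,d(W^t,W^*).\qquad\blacksquare$$

## 6. CONCLUSION

We considered single-class multi-server CQNs whose population exceeds the number of servers at each station. For these networks, the fixed point equation for the optimal workload can be rewritten as a contraction with ratio at most $1-r/(N-1)$, with or without bounds on the workloads. Without bounds, the spread of the marginal waiting ratios estimates the error from both sides, and Newton's method takes over after an explicit number of steps. The original form of the equation expands the same metric, and its iterates almost always end at an extreme point.

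The underlying property is total positivity of order three. Multi-server stations have it, and stations with concave rates need not. We have determined the best lower constant in Theorem 2, as a function of $S_{\min}$, only up to a constant factor.

## APPENDIX

**Proof of Proposition 1.** The proofs of Lemmas 2 and 3 and of Theorem 1 use only that each $f_i$ is $PF_3$ and positive on $n\ge0$. This gives sufficiency.

For necessity, let the given station be station 1, with $W_1=1$, and add single-server stations 2 and 3. Let $N\ge2$. Since $P_n(n_2\ge k)=W_2^kG(n-k)/G(n)$,

$$\frac{\nu_2(2,N)}{W_2\,\nu_2(1,N)}=\frac{G(N-1)G(N-2)-G(N)G(N-3)}{G(N-1)^2-G(N)G(N-2)}.$$

Put $a_k=f(N-k)$. At $W_2=W_3=0$, we have $G(N-k)=a_k$ and $\partial G(N-k)/\partial W_3=a_{k+1}$. The denominator there is $a_1^2-a_0a_2$, which is positive because $\mu(N)>\mu(N-1)$. The derivative of the quotient with respect to $W_3$ has numerator

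$$(a_2^2-a_0a_4)(a_1^2-a_0a_2)-(a_1a_2-a_0a_3)^2=-a_0\det\begin{pmatrix}a_2&a_3&a_4\\a_1&a_2&a_3\\a_0&a_1&a_2\end{pmatrix}.$$

If the determinant is negative, the conclusion of Theorem 1 fails for small positive $W_2$ and $W_3$. For $\mu(n)=(n+3)/4$ and $N=3$, the determinant is $1-\frac85+\frac8{15}=-\frac1{15}$.

Suppose, then, that all these determinants are nonnegative. They are the minors of order three of $[f(n-k)]$ with consecutive rows and consecutive columns, apart from those with a zero row. Normalize the rows as in Lemma 1.

The points $(\phi_1(n),\phi_2(n))$, $n\ge0$, have strictly increasing abscissae, and each three consecutive points turn to the left or are collinear. They therefore lie on a convex graph. So all minors of order three with consecutive columns are nonnegative. By the symmetry $(n,k)\mapsto(-k,-n)$, so are all those with consecutive rows.

The same argument now applies to the points $(\phi_p(n),\phi_{p+q}(n))$. They coincide for $0\le n\le p-1$, and their abscissae increase strictly from $n=p-1$ on. Thus all minors of order three are nonnegative. Those of order two are nonnegative because $\phi_p$ is nondecreasing. ■

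**Proof of Proposition 2.** If every $S_i$ equals $N-1$, then (4) shows that $h_i$ is $W_i^{N-1}$ times a factor common to all stations. The upper bound is then an equality.

For the lower constant, take $M=2$, $S_1=S_2=S$ and $N=2S$. Let $X=n_1-S$, so that $\mu_2(n_2)=S-X^+$ under $P_N$. For any function $\psi$,

$$E_{N-1}\psi(n_1)=\frac{E_N[\psi(n_1)\mu_2(n_2)]}{E_N\mu_2(n_2)},\qquad E_N\mu_2(n_2)=W_2\,TH(N).$$

Hence $h_1=\mathrm{Var}_N(X^+)/(W_1W_2TH(N))$. By symmetry,

$$h_1/h_2=\mathrm{Var}_N(X^+)/\mathrm{Var}_N(X^-).$$

Let $V=(\frac12,\frac12)$ and $W_1/W_2=e^{1/\sqrt S}$, so that $d(W,V)=1/\sqrt S$ and $h_1(V)=h_2(V)$. At $W$, for $|x|\le S$, the probability $P_N(X=x)$ is proportional to

$$e^{x/\sqrt S}\prod_{k=0}^{|x|-1}\Big(1-\frac kS\Big)\ \le\ \exp\Big(\frac x{\sqrt S}-\frac{|x|(|x|-1)}{2S}\Big).$$

By dominated convergence, as $S\to\infty$, $X/\sqrt S$ converges together with its moments to a normal variable with mean 1 and variance 1. So $h_1(W)/h_2(W)$ has a finite positive limit. Thus $d(h(W),h(V))=O(\sqrt S)\,d(W,V)$. ■

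**Proof of Corollary 2.** On vectors modulo constants, use the norm $\|v\|=\max v-\min v$. By Theorem 2, $\|D\Phi(x)v\|\ge r\|v\|$. So $D\Phi(x)$ is invertible, and its inverse has norm at most $1/r$.

By (3), with $H$ as in Lemma 2, $G(N)G(N-1)\nu_i(k)$ is a sum of terms $f_i(x)f_i(y)$ times a minor of order two of $[H(n-k)]$. By Lemma 1 and the Cauchy-Binet formula, each such minor is a polynomial in $W$ with nonnegative coefficients. Hence, by (4), $G(N)G(N-1)h_i$ is a homogeneous polynomial of degree $2N-2$ with nonnegative coefficients.

Up to a term common to all stations, $\Phi_i$ is the logarithm of this polynomial. Its second derivative along $v$ is the variance of a quantity whose range has length at most $(2N-2)\|v\|$. It therefore lies in $[0,(N-1)^2\|v\|^2]$. By Taylor's theorem, a Newton step from $x$ to $x^+$ satisfies

$$\|x^+-x^*\|=\big\|D\Phi(x)^{-1}\big[\Phi(x^*)-\Phi(x)-D\Phi(x)(x^*-x)\big]\big\|\le\frac{(N-1)^2}{2r}\,\|x-x^*\|^2.$$

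By Theorem 3, the initial updates give $\|x-x^*\|\le r/(N-1)^2$. The quantity $\frac{(N-1)^2}{2r}\|x-x^*\|$ thus starts at no more than $\frac12$, and each Newton step replaces it by at most its square. Since $2r/(N-1)^2\le2$, the result follows. ■

**Proof of Theorem 4.** Let $p_i=1+h_i/\delta$, so that $g_i=\delta W_ip_i$.

(a) In each step of (7), Lemma 4 shows that $p_i$ does not decrease for $i\in A$ and that $p_j$ does not increase for $j\notin A$. By (5), $h_i/h_j$ increases strictly, so at least one of these two changes is strict. Apply this to a maximizer $i$ and a minimizer $j$ of $W_k/V_k$. Then $p_i(W)/p_j(W)>p_i(V)/p_j(V)$, which proves (a).

(b) Let $C=1/TH(N)$. It is homogeneous of degree one, and $\partial_iC=Cg_i/W_i=C\delta p_i$. Define

$$B_{ij}=\frac{\partial\log(\partial_iC)}{\partial\log W_j}=\frac{W_j\,\partial_{ij}C}{\partial_iC}.$$

The matrix $B$ is similar to $E\,\nabla^2C\,E$, where $E=\mathrm{diag}\big((W_i/\partial_iC)^{1/2}\big)$. By homogeneity, $B$ annihilates constant vectors.

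Let $v$ be a nonconstant real vector with its maximum at $i$ and its minimum at $j$. Let $\sigma_i$ and $\sigma_j$ be the derivatives of $\log(h_i/\delta)$ and $\log(h_j/\delta)$ as $\log W$ moves along $v$. By Lemma 4 and (7), $\sigma_i\ge0\ge\sigma_j$ and $\sigma_i-\sigma_j\ge r(v_i-v_j)>0$. Hence

$$(Bv)_i-(Bv)_j=\sigma_i(1-1/p_i)-\sigma_j(1-1/p_j)>0.$$

So every nonconstant eigenvector of $B$ has a positive eigenvalue. It follows that $C$ is convex, and hence that the throughput is pseudo-concave.

We now use a growth argument of the kind introduced by Baum and Eagon [1967]. For positive $W\in\Gamma$, convexity and homogeneity give

$$C(g(W))\ \ge\ \nabla C(W)\cdot g(W)=C(W)\sum_i\frac{g_i^2}{W_i}=C(W)\Big(1+\sum_i\frac{(g_i-W_i)^2}{W_i}\Big).$$

The iterates remain positive, so the throughput falls strictly at every step. Since $C$ is bounded on $\Gamma$, the steps tend to zero. The set of limit points is therefore connected and consists of fixed points.

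On each face of $\Gamma$, $g$ is the corresponding map of a subnetwork. By Corollary 1, the relative interior of each face contains exactly one fixed point, so the fixed points are finite in number. Hence the iterates converge. The limit is not $W^*$, because its throughput is lower.

(c) The map $g$ is smooth near $\Gamma$ in the hyperplane $\sum_iW_i=1$. Consider a fixed point whose set of loaded stations is $A$. For $i\notin A$, we have $W_i=h_i=0$, so (1) gives $dg_i=\delta\,dW_i$. The Jacobian is thus block triangular, with the eigenvalue $\delta$ repeated $M-|A|$ times. For $j\in A$, the fixed point equation gives $\delta=1-h_j<1$.

Suppose $|A|\ge2$. Then $\delta>0$, as in Lemma 4 applied to the subnetwork $A$. Along the face, in logarithmic coordinates modulo constants, the Jacobian is $I+B$ for that subnetwork, and its eigenvalues exceed 1. The full Jacobian is therefore invertible and has no eigenvalue of modulus one.

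At such a fixed point, the stable manifold theorem (Shub [1987]) states that the points whose iterates remain in a small neighborhood form a manifold. Its dimension is the number of eigenvalues inside the unit circle. Here that number is $M-|A|\le M-2$, so the manifold is a null set. In the interior of $\Gamma$, $I+B$ is invertible, so $g$ is a local diffeomorphism and preimages of null sets are null. Hence the starts that lead to this fixed point form a null set.

Finally, suppose $A=\{j\}$. Then $TH(N)=TH(N-1)=S_j$, so $\delta=0$ and the Jacobian vanishes. Convergence to an extreme point is therefore at least quadratic. ■
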